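# THE CRITICAL ρ-MIXING RATE FOR THE CENTRAL LIMIT THEOREM UNDER METRIC ENTROPY WITH $L_2$ BRACKETING

Claude

*Autonomous unpublished manuscript*

Let $\{V_i\}$ be a strictly stationary sequence whose maximal correlation coefficients satisfy $\rho(m)\le e^{-R(m)}$, where $R\ge1$ is nondecreasing and unbounded. The bracketing central limit theorem of Ossiander (1987) is shown to hold for all such sequences if and only if $\sum 1/R(m)<\infty$. In particular it fails under geometric $\rho$-mixing, even when brackets are measured in the sup-norm. When $R(m)/m^\gamma$ is nondecreasing for some $\gamma>0$, we find the exact growth condition on the $L_1$ bracketing entropy which must be added to her integral condition. For these rates, the compact law of the iterated logarithm needs no added condition if and only if $\sum_{m\le n}1/R(m)=O(\ln\ln n)$.

*AMS subject classifications.* Primary 60F17; secondary 60F05, 60G10.

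*Key words and phrases.* Empirical processes, bracketing, maximal correlation, functional central limit theorems, law of the iterated logarithm.

**1. Introduction.** This paper determines how far independence can be relaxed, in terms of maximal correlation, in the central limit theorem of Ossiander (1987). The limit is set by a family of examples, and a matching probability bound shows that they are the worst possible.

Let $\{V_i\}$ be strictly stationary, let $\{f(s,\cdot):s\in\mathbf S\}$ be a family of square integrable functions with mean zero, and put
$$S_n(s)=n^{-1/2}\sum_{i=1}^n f(s,V_i),\qquad s\in\mathbf S.\tag{1.1}$$
Write $H_p^B$ for the metric entropy with bracketing of the family in $L_p$. For independent $V_i$, Ossiander obtains a central limit theorem and a law of the iterated logarithm from the condition
$$\int_0^1\big(H_2^B(u)\big)^{1/2}\,du<\infty.\tag{1.2}$$
Her theorem contains that of Dudley (1978) for sets and that of Jain and Marcus (1975) for Lipschitz processes, and it needs no moment beyond the second. Her closing section proposes an extension to mixing sequences. The coefficient suited to second moments is
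$$\rho(m)=\sup|\operatorname{Corr}(F_1,F_2)|,$$
where $F_1$ and $F_2$ range over the square integrable functions of $\{V_i:i\le0\}$ and of $\{V_i:i\ge m\}$, respectively.

A number of sufficient conditions are known under mixing. Doukhan, Massart and Rio (1995) assume summable coefficients of absolute regularity and measure brackets in a norm which depends on them. Andrews and Pollard (1994) and Ben Hariz (2005) treat strong mixing. The latter also treats $\rho$-mixing at very slow rates, with a condition on the bracketing numbers rather than on their logarithms. Deb and Mukherjee (2024) use $L_2$ brackets when $\rho$-mixing and absolute regularity both hold. The closest result is due to Dedecker, Kroll, Merlevède and Wendler (2026). Under geometric strong mixing, and hence under geometric $\rho$-mixing, they require integrability of $(H(1+\ln^2H))^{1/2}$, where $H$ is the bracketing entropy in a norm stronger than that of $L_2$.

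Our aim is to find conditions which are necessary as well. Suppose that $\rho(m)\le e^{-R(m)}$, with $R\ge 1$ nondecreasing and unbounded. We prove that (1.2) implies the central limit theorem for every such sequence if and only if
$$\sum_{m\ge1}1/R(m)<\infty.\tag{1.3}$$
Thus $R(m)=1+m(\ln m)^b$ suffices when $b>1$, and does not when $0\le b\le1$. For a single function, by contrast, $\sum\rho(m)<\infty$ is more than enough.

When $R(m)/m^\gamma$ is nondecreasing for some $\gamma>0$, we also identify what is missing from (1.2). The integral needs no additional weight. One pointwise condition must be added, namely
$$u^2\,\Phi\big(H_1^B(u)\big)\to0\quad\text{as }u\to0,\qquad\text{where }\ \Phi(h)=h\Big(1+\sum_{m:R(m)\le h}\frac1{R(m)}\Big),\tag{1.4}$$
and no weaker bound on the growth of $H_1^B$ will do. For geometric rates (1.4) reads $u^2H_1^B(u)\ln (e+H_1^B(u))\to0$. Within this class of rates, the results which Ossiander unified separate again. The theorem of Jain and Marcus requires (1.3), whereas Dudley's theorem for sets requires exactly $\inf R(m)/m^{1/2}>0$.

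The examples rest on stationary sequences of zeros and ones with very long runs. Their laws are written as sums of signed measures, each of which vanishes when a long enough stretch of its coordinates is left unobserved. Finitely dependent laws were constructed by signed formulas in Shearer (1985) and in Aaronson, Gilat, Keane and de Valk (1989), and we verify positivity by the induction of Dobrushin (1996). The probability bound adapts the Cantor set method of Merlevède, Peligrad and Rio (2009, 2011). We apply it only to lower tails of nonnegative functions, which in the independent case need no truncation; see Maurer (2003).

Section 2 contains the definitions and some preliminary lemmas. The central limit theorems and the probability bound are in Section 3. The sequences with long runs are constructed in Section 4, and Section 5 treats the law of the iterated logarithm.

**2. Notation and assumptions.** Throughout, $\{V_i:i\in\mathbb Z\}$ is strictly stationary with marginal law $\mu$, and each $f(s,\cdot)$ is in $L_2(\mu)$ and has mean zero. The norm of $L_p(\mu)$ is $\|\cdot\|_p$ for $p=1,2$, and $\|\cdot\|_\infty$ is the sup-norm. Put
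$$T_n(g)=\sum_{i=1}^n\big(g(V_i)-Eg(V_0)\big).$$
We write $Lx=\ln(x\vee e)$ and $LLx=L(Lx)$.

DEFINITION 2.1. For $p=1,2,\infty$, let $H_p^B(u)$ be the logarithm of the least number of pairs $g\le g'$ of measurable functions with $\|g'-g\|_p\le u$, such that every $f(s,\cdot)$ lies between the members of some pair.

Clearly $H_1^B\le H_2^B\le H_\infty^B$.

DEFINITION 2.2. A *rate* is a nondecreasing unbounded function $R:\{1,2,\dots\}\to[1,\infty)$. It is *regular* if $R(m)/m^\gamma$ is nondecreasing for some $\gamma\in(0,1]$. We put
$$D(h)=1+\sum_{m:R(m)\le h}1/R(m),\qquad \Phi(h)=hD(h).$$

For $c,\alpha>0$ the rate $1+cm^\alpha$ is regular, and $\Phi(h)$ is of order $h^{1/\alpha}$, $h\ln h$ or $h$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. The positive results assume
$$\rho(m)=O(e^{-R(m)}),\tag{2.1}$$
while the examples satisfy
$$\rho(m)\le e^{-R(m)}\quad\text{for all }m\ge1.\tag{2.2}$$
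The letters $c$ and $C$ denote positive constants which depend only on $R$ and on the constant in (2.1).

Let $B(\mathbf S)$ be the space of bounded functions on $\mathbf S$ with the sup-norm $\|\cdot\|$. The notation $S_n\to_LZ$ means that $S_n$ converges in law in $B(\mathbf S)$, in the sense of Hoffmann-Jørgensen, to a tight centered Gaussian process with covariance $\sum_{i\in\mathbb Z}Ef(s,V_0)f(t,V_i)$. Given finite-dimensional convergence, it suffices that for every $\eta>0$ there be a finite partition $\{\mathbf S_j\}$ of $\mathbf S$ with
$$\limsup_{n\to\infty}P^*\Big(\max_j\sup_{s,t\in\mathbf S_j}|S_n(s)-S_n(t)|>\eta\Big)\le\eta.\tag{2.3}$$
See van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6.

LEMMA 2.1. *If $R$ is regular or satisfies* (1.3), *then $\sum e^{-R(m)}<\infty$ and*
$$2\Phi(h)\le\Phi(2h)\le C\Phi(h).\tag{2.4}$$
*In particular $\Phi$ grows at most polynomially.*

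PROOF. Under (1.3), both $D$ and $m/R(m)$ are bounded. Suppose $R$ is regular, so that $R(m)\ge m^\gamma$, and let $k=\lceil2^{1/\gamma}\rceil$. Then $R(m)\ge2R(\lfloor m/k\rfloor)$ for $m\ge k$. Hence $D(h)\le D(2h)\le k+kD(h)$. □

LEMMA 2.2. *Suppose $C_0:=1+2\sum\rho(m)<\infty$ and $g\in L_2(\mu)$. Then $ET_n^2(g)\le C_0n\|g\|_2^2$, the sequence $n^{-1/2}T_n(g)$ is asymptotically normal with variance $\sum_{i\in\mathbb Z}\operatorname{Cov}(g(V_0),g(V_i))$, and*
$$\limsup_{n\to\infty}\,(2nLLn)^{-1/2}|T_n(g)|\le C_0^{1/2}\|g\|_2\quad\text{a.s.}$$

PROOF. The variance bound is immediate. The sequence is ergodic, and $\sum_{m\ge1}\|E(g(V_m)-Eg(V_0)\mid V_i,\,i\le0)\|_2<\infty$. By Gordin (1969), the centered summands are stationary ergodic $L_2$ martingale differences plus an $L_2$ coboundary. The coboundary contributes $o(n^{1/2})$ a.s. Such martingales obey the central limit theorem [Billingsley (1961)] and the law of the iterated logarithm [Stout (1970)]. □

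The next lemma supplies nested brackets of the kind used by Ossiander.

LEMMA 2.3. *Assume* (1.2). *For $k\ge0$ there are functions $l_k(s)\le f(s,\cdot)\le u_k(s)$ in $L_2(\mu)$ and numbers $\delta_k,\varepsilon_k$ with the following properties.*

(i) *$l_k(s)$ is nondecreasing and $u_k(s)$ is nonincreasing in $k$. As $s$ varies, $(l_j(s),u_j(s))_{j\le k}$ takes at most $\exp(2^{k+2})$ values.*

(ii) *$\|u_k(s)-l_k(s)\|_2\le\delta_k$ and $\|u_k(s)-l_k(s)\|_1\le\varepsilon_k$.*

(iii) *$\sum2^{k/2}\delta_k<\infty$.*

(iv) *If $0\le\Psi\le\Phi$ is nondecreasing and $u^2\Psi(H_1^B(u))\to0$ as $u\to0$, then $\varepsilon_k^2\Psi(2^k)\to0$.*

PROOF. Let $\delta_k'=\inf\{u>0:H_2^B(u)\le2^k\}$ and $\delta_k=\delta_k'+1/\Phi(2^k)$. Define $\varepsilon_k'$ and $\varepsilon_k$ from $H_1^B$ in the same way. For each $k$, cover the family by at most $\exp(2^k)$ brackets of $L_2$ size $\delta_k$, and by at most $\exp(2^k)$ brackets of $L_1$ size $\varepsilon_k$. Assign to each $s$ a bracket of each kind containing $f(s,\cdot)$, and intersect those of levels $j\le k$. This gives (i) and (ii).

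If $u<\delta_k'$, then $H_2^B(u)>2^k$. Hence $\sum2^{k/2}\delta_k'\le4\int_0^\infty(H_2^B)^{1/2}$, which is finite because $H_2^B$ vanishes for large $u$. This gives (iii). Finally $\varepsilon_k'\to0$, and $H_1^B(\varepsilon_k'/2)>2^k$ whenever $\varepsilon_k'>0$. This gives (iv). □

**3. Weak convergence and probability bounds.** We state the central limit theorems first, and then the bounds and the construction on which they depend.

THEOREM 3.1 (Critical rate). *Let $R$ be any rate.*

(a) *If $\sum1/R(m)<\infty$, then* (1.2) *and* (2.1) *imply $S_n\to_LZ$.*

(b) *If $\sum1/R(m)=\infty$, there exist a stationary sequence satisfying* (2.2) *and a countable, uniformly bounded family with $\int_0^1(H_\infty^B(u))^{1/2}du<\infty$, such that $\|S_n\|\to\infty$ a.s. along a nonrandom subsequence.*

THEOREM 3.2 (Exact entropy condition). *Let $R$ be a regular rate.*

(a) *Conditions* (1.2), (1.4) *and* (2.1) *imply $S_n\to_LZ$.*

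(b) *Let $H:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^1H^{1/2}<\infty$, and suppose that $u^2\Phi(H(u))\not\to0$ as $u\to0$. Then there exist a stationary sequence satisfying* (2.2) *and a countable, uniformly bounded family with $H_\infty^B\le H$, for which $S_n$ does not converge in law.*

For a class of sets, let $H_I(u)$ be the logarithm of the least number of pairs $A\subset A'$ with $\mu(A'\setminus A)\le u$, such that each set of the class lies between the members of some pair.

COROLLARY 3.1. *Let $R$ be a regular rate. Dudley's condition $\int_0^1(H_I(u^2))^{1/2}du<\infty$ implies the central limit theorem for the centered indicators, for every stationary sequence satisfying* (2.2), *if and only if $\inf_m R(m)/m^{1/2}>0$.*

The positive statements come from the following two bounds. The important feature of the first is that $\Phi$ is multiplied only by the $L_1$ norm.

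THEOREM 3.3 (Exponential probability bound). *Let $R$ be regular or satisfy* (1.3), *and assume* (2.1). *For every nonnegative $g\in L_2(\mu)$ and all $n\ge1$, $h\ge1$,*
$$P\Big(-T_n(g)>C\big((nh)^{1/2}\|g\|_2+\Phi(h)\|g\|_1\big)\Big)\le2e^{-h}.\tag{3.1}$$

PROPOSITION 3.1. *Assume* (1.2) *in addition. Let $k_0\ge0$ and $1\le t\le\ln n$, and let $K$ be the least integer $K\ge k_0$ with $\Phi(2^K)\ge n$. Outside an event of probability at most $Ce^{-t}$, for all $j\le n$ and $s\in\mathbf S$,*
$$\begin{aligned}
\big|T_j\big(f(s,\cdot)-l_{k_0}(s)\big)\big|\le{}&\big|T_j\big(u_{k_0}(s)-l_{k_0}(s)\big)\big|\\
&+Cn^{1/2}\Big(\sum_{k\ge k_0}(2^k+t)^{1/2}\delta_k+\max_{k_0\le k\le K}\varepsilon_k\Phi(2^k)^{1/2}\Big).
\end{aligned}\tag{3.2}$$

For the negative statements, call a pair $(n,h)$ *attainable* if there is a stationary sequence $\{\xi_i\}$ of zeros and ones which satisfies (2.2) and
$$E\xi_0\le\tfrac12,\qquad P(\xi_1=\dots=\xi_n=1)\ge e^{-h/4}.$$

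THEOREM 3.4 (Long runs). *Suppose $\sum1/R(m)=\infty$.*

(a) *There are attainable pairs with $h$ and $n/h$ both arbitrarily large.*

(b) *If $R$ is regular, then $(\lceil c\Phi(h)\rceil,h)$ is attainable for all large $h$.*

This is proved in Section 4. It is turned into examples as follows.

LEMMA 3.1. *Let $(n_i,h_i)$, $i\ge1$, be attainable, with $h_1\ge2$ and $h_{i+1}\ge h_i+2$. Let $\tau_i\downarrow0$ and $\mathbf S=\{(i,j):1\le j\le e^{h_i/2}\}$. There exist a stationary sequence satisfying* (2.2) *and a family with $|f((i,j),\cdot)|\le\tau_i/2$ such that*
$$H_\infty^B(u)=0\ \text{ for }u\ge\tau_1,\qquad H_\infty^B(u)\le h_i\ \text{ for }u\ge\tau_{i+1},\tag{3.3}$$
*and, with probability one, for all large $i$,*
$$\max_jS_{n_i}(i,j)\ge\tau_in_i^{1/2}/4.\tag{3.4}$$

PROOF. Take independent sequences $\xi^{ij}$, with $\xi^{ij}$ attaining $(n_i,h_i)$, and put $V_t=(\xi_t^{ij})_{(i,j)\in\mathbf S}$. For countably many independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the maximal correlations of the pairs [Csáki and Fischer (1963); see Bradley (2005), Section 5]. So (2.2) holds. Let
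$$f((i,j),V_t)=\tfrac12\tau_i\big(\xi_t^{ij}-E\xi_0^{ij}\big).$$
The functions with first index greater than $i$ lie between the constants $\pm\tau_{i+1}/2$. The others number at most $e^{h_i/2}/(1-e^{-1})\le e^{h_i}-1$. This proves (3.3).

The probability that no $\xi^{ij}$ equals one throughout $[1,n_i]$ is at most $\exp(-\lfloor e^{h_i/2}\rfloor e^{-h_i/4})$. This is summable in $i$, and (3.4) follows. □

PROOF OF THEOREMS 3.1 AND 3.2. Condition (1.2) implies $u^2H_2^B(u)\to0$. Under (1.3) it therefore implies (1.4), and the two parts (a) can be proved together.

Finite-dimensional convergence follows from Lemma 2.2. By the same lemma, $n^{-1/2}\max_s|T_n(u_{k_0}(s)-l_{k_0}(s))|$ converges in law to the largest absolute value of at most $\exp(2^{k_0+2})$ centered Gaussian variables of variance at most $C_0\delta_{k_0}^2$. This limit has mean at most $C2^{k_0/2}\delta_{k_0}$. Apply (3.2) with $j=n$, choosing first $t$ and then $k_0$ large. By Lemma 2.3(iii) and (iv), with $\Psi=\Phi$, condition (2.3) holds for the partition of $\mathbf S$ according to the value of $l_{k_0}(s)$.

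For Theorem 3.1(b), use Theorem 3.4(a) to choose pairs as in Lemma 3.1 with $n_i/h_i\ge16^i$. Put $\tau_i=2^{-i}h_i^{-1/2}$. By (3.3) the entropy integral is at most $\sum\tau_ih_i^{1/2}=1$, while the right side of (3.4) is at least $2^{i-2}$.

For Theorem 3.2(b), note that $u^2H(u)\to0$. Hence $D$ is unbounded, and Theorem 3.4(b) applies. Choose $\tau_i\downarrow0$ so that the numbers $h_i=H(\tau_i)$ are large, increase by at least 2 at each step, and satisfy $\inf_i\tau_i^2\Phi(h_i)>0$. Put $n_i=\lceil c\Phi(h_i)\rceil$. Then (3.3) gives $H_\infty^B\le H$, and the right side of (3.4) is bounded away from zero.

Each $S_n$ takes values in the closed separable subspace $c_0(\mathbf S)$ of $B(\mathbf S)$. Convergence in law would make $\{S_n\}$ uniformly tight there. The members of a compact subset of $c_0(\mathbf S)$ vanish uniformly at infinity, so this contradicts (3.4). □

PROOF OF COROLLARY 3.1. A pair $A\subset A'$ gives the bracket $[\mathbf 1_A-\mu(A'),\mathbf 1_{A'}-\mu(A)]$ for centered indicators. Thus Dudley's condition implies (1.2) and $H_1^B(u)=o(1/u)$. If $R(m)\ge cm^{1/2}$, then $\Phi(h)=O(h^2)$, so (1.4) holds.

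Otherwise $D(h)/h$ is unbounded as $h\to\infty$, because $D(R(m))\ge m/R(m)$. By Theorem 3.4(b) there are pairs as in Lemma 3.1 with $n_i\ge64^ih_i^2$. Adjoin to the $\xi^{ij}$ an independent sequence $\{U_t\}$ of independent uniform variables on $[0,1]$. Consider the sets $\{U\le\tau_i,\ \xi^{ij}=1\}$, with $\tau_i=4^{-i}/h_i$. As in (3.3), Dudley's integral is at most $\sum(\tau_ih_i)^{1/2}=1$. With probability one, for all large $i$,
$$\|S_{n_i}\|\ge n_i^{-1/2}\sum_{t=1}^{n_i}\big(\mathbf 1_{[U_t\le\tau_i]}-\tau_i/2\big).$$
The right side has mean at least $2^{i-1}$ and variance at most 1. So $\|S_n\|$ is not bounded in probability. □

PROOF OF PROPOSITION 3.1. We first put (3.1) in maximal form. Since $-T_n(g)\le n\|g\|_1$, the factor $\Phi(h)$ in (3.1) may be replaced by $n\wedge\Phi(h)$, and hence by $n^{1/4}\Phi(h)^{3/4}$.

Let $2^{p-1}<n\le2^p$. For $0\le i\le p$, apply this bound, with $h+i$ in place of $h$, to each of the $2^i$ dyadic blocks of length $2^{p-i}$ in $[1,2^p]$. Every initial segment is a disjoint union of at most one block of each length. By (2.4), $\Phi(h+i)\le C(1+i)^C\Phi(h)$. Summing over $i$ gives
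$$P\Big(\max_{j\le n}(-T_j(g))>C\big((nh)^{1/2}\|g\|_2+n^{1/4}\Phi(h)^{3/4}\|g\|_1\big)\Big)\le8e^{-h}.\tag{3.5}$$

Suppress $s$ from the notation. Since $l_K\le f\le u_K$, for $j\le n$ we have
$$\begin{aligned}
T_j(f)&\le T_j(u_{k_0})-\sum_{k_0\le k<K}T_j(u_k-u_{k+1})+n\varepsilon_K,\\
T_j(f)&\ge T_j(l_{k_0})+\sum_{k_0\le k<K}T_j(l_{k+1}-l_k)-n\varepsilon_K.
\end{aligned}\tag{3.6}$$
The functions $u_k-u_{k+1}$ and $l_{k+1}-l_k$ lie between $0$ and $u_k-l_k$, and there are at most $2\exp(2^{k+3})$ of them. Only their lower tails matter in (3.6). Apply (3.5) to each, with $h=2^{k+4}+t$. The exceptional probabilities sum to at most $Ce^{-t}$.

Now $\Phi(h)\le C\Phi(2^k)+C\Phi(t)$. Also $\Phi(t)^{3/4}\le Cn^{1/4}$, because $t\le\ln n$, and $\|g\|_1\le\|g\|_2$. So level $k$ contributes at most
$$Cn^{1/2}\Big((2^k+t)^{1/2}\delta_k+\varepsilon_k\Phi(2^k)^{1/2}\big(\Phi(2^k)/n\big)^{1/4}\Big).$$
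For $k_0\le k<K$ we have $\Phi(2^k)/n\le2^{k+1-K}$ by (2.4). Finally $n\varepsilon_K\le n^{1/2}\varepsilon_K\Phi(2^K)^{1/2}$, and (3.2) follows. □

PROOF OF THEOREM 3.3. We may assume $\|g\|_1=1$. Write $\sigma=\|g\|_2\ge1$. Let $Y_i=1-g(V_i)$ for $1\le i\le n$, and $Y_i=0$ otherwise. These variables are centered and at most 1. With $C_1\ge1$ to be chosen below, put
$$b=C_1(h+\ln n),\qquad \ell=\big\lceil\sigma(n/h)^{1/2}+4D(4b)\big\rceil.$$
If $h\ge\ln n$, then $hD(4b)\le C\Phi(h)$ by (2.4). If $h<\ln n$, then $hD(4b)\le C(nh)^{1/2}$ by polynomial growth. It is therefore enough to show
$$P\Big(\sum_iY_i>Ch\ell\Big)\le2e^{-h}.\tag{3.7}$$
This is trivial if $\ell\ge n$. Otherwise choose $J$ with $n\le2^J\ell<2n$.

Let $b_j=2^j\wedge b$ and $q_j=\operatorname{card}\{m:R(m)<4b_j\}$, so that $R(q_j+1)\ge4b_j$. A *set of order* $0$ is an interval of $\ell$ integers. A *set of order* $j+1$ is the union of two sets $A',A''$ of order $j$ with $\min A''-\max A'=q_j+1$. Interchanging sums gives
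$$\sum_{j\ge0}2^{-j-1}q_j\le\sum_{m:R(m)<4b}4/R(m)\le\ell.$$
So a set of order $J$ has $2^J\ell$ points and spans at most $2^{J+1}\ell<4n$ integers.

Define $X_A=\ell^{-1}\sum_{i\in A}Y_i$ for $A$ of order $0$, and recursively
$$X_{A'\cup A''}=(X_{A'}+X_{A''})\wedge b.$$
Put $v=C_0\sigma^2/\ell$, so that $v\le C_0\ell h/n$. For $A$ of order $j$ we have $X_A\le b_j$, and Lemma 2.2 and Minkowski's inequality give $EX_A^2\le4^jv$. Hence
$$\operatorname{Var}e^{X_A}\le E(e^{X_A}-1)^2\le e^{2b_j}4^jv.$$
For $j<J$ we have $2^j\le n$, and so $4^j\le e^{2b_j}$. By (2.1), the two halves of a set of order $j+1$ therefore satisfy
$$Ee^{X_{A'}+X_{A''}}\le Ee^{X_{A'}}\,Ee^{X_{A''}}+Cv.$$
For order $0$ we have $Ee^{X_A}\le1+v$, since $e^x\le1+x+x^2$ for $x\le1$. By induction, for $A=A'\cup A''$ of order $j$, $1\le j\le J$,
$$Ee^{X_A}\le Ee^{X_{A'}+X_{A''}}\le\exp\{C(2^{j+1}-1)v\}\le e^{C_2h},\tag{3.8}$$
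where $C_2$ does not depend on $C_1$.

Take $C_1=C_2+3$. At most $5n^2$ sets of orders $1,\dots,J$ meet $[1,n]$. By (3.8), the probability that the truncation at $b$ takes effect for any of them is at most $5n^2e^{C_2h-b}\le e^{-h}$.

Let $\bar X$ be the average of $X_A$ over $5n$ distinct sets of order $J$, including all those which meet $[1,n]$. Every integer lies in exactly $2^J\ell$ sets of order $J$. When no truncation takes effect, it follows that
$$\bar X=\frac{2^J}{5n}\sum_iY_i,\qquad\text{where }\ \frac{2^J}{5n}\ge\frac1{5\ell}.$$
By Jensen's inequality and (3.8), $P(\bar X>(C_2+1)h)\le e^{-h}$. This proves (3.7). □

**4. Stationary sequences with long runs.** We now prove Theorem 3.4. Fix $\beta\in(0,1]$ and put $\theta=\beta/5$. Let $\{Q_j:j\ge1\}$ be a positive nondecreasing sequence such that, for all $r\ge1$,
$$Q_r\ge Q_1r^\beta,\qquad\sum_{j\le r}(Q_r/Q_j-1)\ge\beta(r-1)/3.\tag{4.1}$$
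Put
$$d_r=\sum_{j\le r}1/Q_j,\qquad\psi(\ell)=\min_{r\ge1}\frac{\ell+r}{d_r}\quad(\ell\ge1),\tag{4.2}$$
and let $q(\ell)$ be the least minimizer. It exists because $d_r=o(r)$. Both $\psi(\ell)$ and $\ell/\psi(\ell)$ are nondecreasing. A run of length $\ell$ will receive a weight of roughly $e^{-\psi(\ell)}$.

PROPOSITION 4.1. *There is a constant $M_0$, depending only on $\beta$, with the following property. If* (4.1) *holds, $Q_1\ge M_0$, and $N$ is a positive integer with*
$$N/\psi(N)\le(\theta/20)e^{Q_1/4},\tag{4.3}$$
*then there is a stationary sequence $\{\xi_i\}$ of zeros and ones with $E\xi_0\le\frac12$,*
$$P(\xi_1=\dots=\xi_N=1)\ge e^{-2\psi(N)}\tag{4.4}$$
*and*
$$\rho(m)\le\exp\{-\theta Q_{\lceil m/8\rceil}/8\}\quad\text{for all }m\ge1.\tag{4.5}$$

PROOF OF THEOREM 3.4. Put $A=8/\theta$ and
$$Q_j=AR(8j)\vee Mj^\beta,$$
where $M\ge M_0\vee AR(8)$. Then $Q_1=M$, the first part of (4.1) holds, and (4.5) implies (2.2). So if (4.1) and (4.3) hold, $(n,h)$ is attainable for all $n\le N$ and $h\ge8\psi(N)$.

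For (a), take $\beta=1$. The term $j=1$ alone gives the second part of (4.1). By Cauchy condensation, $\sum1/R(m)=\infty$ implies
$$\sum_k\min\big\{2^k/(AR(2^{k+3})),\,1/M\big\}=\infty,$$
and hence $d_r\to\infty$. Thus $\ell/\psi(\ell)\to\infty$. This ratio starts below 1 and has increments at most 1, so there is an $N$ with $M\le N/\psi(N)\le M+1$. For large $M$, (4.3) holds. With $h=8\psi(N)$ we have $h\ge8M$ and $N/h\ge M/8$.

For (b), take $\beta=\gamma/2$. Then $Q_j/j^\beta$ is nondecreasing. The terms $j\le r/2$ contribute at least $(2^\beta-1)\lfloor r/2\rfloor\ge\beta(r-1)/3$ to the sum in (4.1), as required.

Given $h$, put $M=M_1+4\ln D(h)$, where $M_1=M_0\vee AR(8)\vee4\ln(20/\theta)$. Let $r=\operatorname{card}\{j:Q_j\le h/16\}$. Since $R(m)\ge m^\gamma$, we have $Q_j=AR(8j)$ for $j\ge M^{2/\gamma}$. Comparing each $m\ge8$ with $j=\lfloor m/8\rfloor$ gives
$$d_r\ge\frac{D(h/(16A))-8}{8A}-M^{2/\gamma}\ge cD(h)$$
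for large $h$. The last step uses (2.4) and $D(h)\to\infty$.

Put $N=\lfloor hd_r/16\rfloor$. Then $N\ge c\Phi(h)$ for large $h$, and
$$\psi(N)\le N/d_r+r/d_r\le h/16+Q_r\le h/8.$$
By (4.6) below, $Q_{q(N)}\le\psi(N)\le h$. Since $Q_j\ge R(j)$, it follows that $N/\psi(N)\le d_{q(N)}\le D(h)$. This gives (4.3). □

Before proving the proposition we record the properties of $\psi$ which it needs. All intervals below are intervals of integers, and the *runs* of a finite set $x\subset\mathbb Z$ are its maximal subintervals.

Divide each interval $I$ of length $\ell$ into consecutive *cells*, in a way depending only on $\ell$. Write $q=q(\ell)$. If $\ell<2q$, then $I$ is a single cell. Otherwise every cell has length in $[2q,4q)$. A *pattern* of $I$ is any union of its cells, including the empty one.

LEMMA 4.1. *Let $I$ have length $\ell$, and let $q=q(\ell)$. Then*
$$\psi(\ell)\ge Q_q,\qquad\psi(\ell)\ge Q_1\ell^{\beta/2},\tag{4.6}$$
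*and $I$ has at most $\psi(\ell)/Q_1$ cells. If a pattern $y\ne I$ has runs of lengths $\ell_i$, then*
$$\sum_i\psi(\ell_i)\le\psi(\ell)-Q_1.\tag{4.7}$$
*If $y$ is any pattern, $m\ge1$, and $\ell_i'$ are the lengths of the runs of $y\cap(-\infty,0]$ together with those of $y\cap[m,\infty)$, then*
$$\sum_i\psi(\ell_i')\le(2-\theta)\psi(\ell).\tag{4.8}$$

PROOF. If $q=1$, then $\psi(\ell)=(\ell+1)Q_1$. If $q>1$, then $\psi(\ell)$ is a weighted average of $Q_q$ and $(\ell+q-1)/d_{q-1}$, and the latter is at least $\psi(\ell)$. In both cases $Q_q\le\psi(\ell)$.

Since $d_q\le q/Q_1$, we have $(\ell+q)/q\le\psi(\ell)/Q_1$, which bounds the number of cells. Together with $q^\beta\le\psi(\ell)/Q_1$, it also gives the second part of (4.6).

The inequality $Q_q\le\psi(\ell)$ says that $\ell\ge Q_qd_q-q$. By (4.1), $q\le1+3\ell/\beta$, so that $\ell/(\ell+q)\ge\theta$.

Let $y$ have $k$ runs and omit $z$ points of $I$. If $y\ne I$, then $z\ge kq$. This is trivial for $k=0$, and for $k\ge1$ at least $1\vee(k-1)$ cells of length at least $2q$ are omitted. Taking $r=q$ in (4.2) for each run gives
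$$\sum_i\psi(\ell_i)\le\frac{\ell-z+kq}{d_q}\le\psi(\ell)-\frac q{d_q}\le\psi(\ell)-Q_1.$$
For every pattern $z\ge(k-1)q$, and (4.8) involves at most $k+1$ runs. Hence
$$\sum_i\psi(\ell_i')\le\frac{\ell+2q}{d_q}=\Big(2-\frac\ell{\ell+q}\Big)\psi(\ell)\le(2-\theta)\psi(\ell).\qquad\square$$

PROOF OF PROPOSITION 4.1. By (4.6) we may choose $M_0\ge8/\theta$ so large that $Q_1\ge M_0$ implies
$$\sum_{\ell\ge1}\ell e^{-\theta\psi(\ell)/8}\le\tfrac12.\tag{4.9}$$
Put $a=e^{-Q_1/4}\le\frac12$ and $w(\ell)=\exp\{-\psi(\ell)-3a\ell\}$. By (4.3),
$$a\ell\le\theta\psi(\ell)/20\quad\text{for }\ell\le N.\tag{4.10}$$

We identify a sequence of zeros and ones with the set where it equals one. For an interval $I$ of length $\ell\le N$, let $\nu_I$ be the signed measure which gives mass $(-1)^jw(\ell)$ to each pattern omitting exactly $j$ cells. Thus
$$\nu_I=w(\ell)\bigotimes_{\text{cells}}(\delta_{\text{full}}-\delta_{\text{empty}}).$$
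*A function which does not depend on the coordinates in some cell of $I$ has $\nu_I$-integral zero.*

Call two intervals *separated* if they are disjoint and not adjacent. For a finite interval $J$, define
$$\pi_J=\sum_{\mathscr I}\ \bigotimes_{I\in\mathscr I}\nu_I.\tag{4.11}$$
Here $\mathscr I$ ranges over the families of pairwise separated subintervals of $J$ of length at most $N$, and coordinates outside $\bigcup\mathscr I$ are set to zero. Only the empty family contributes to the total mass, which is therefore 1.

For $I=[s,t]\subset J$, write $\pi_{<I}$ and $\pi_{>I}$ for the measures (4.11) belonging to $J\cap(-\infty,s-2]$ and $J\cap[t+2,\infty)$. For $v\in J$, sorting the families by the member which contains $v$ gives
$$\pi_J=\pi'+\sum_{I\ni v}\pi_{<I}\otimes\nu_I\otimes\pi_{>I},\qquad\pi'=\pi_{J\cap(-\infty,v-1]}\otimes\pi_{J\cap[v+1,\infty)}.\tag{4.12}$$

We first show that $\pi_J$ is nonnegative. Fix $x\subset J$. If $x$ has a run longer than $N$, then $\pi_J(x)=0$. Otherwise let $W(x)$ be the product of $w(\ell_i)$ over the lengths of its runs. Call a site *vacant* if it is not in $x$. Call $I=[s,t]\subset J$, of length at most $N$, *defective* if $s-1$ and $t+1$ are vacant and $x\cap I$ is a pattern other than $I$.

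The families which contribute to $\pi_J(x)$ are exactly those consisting of a separated family of defective intervals, together with the runs of $x$ which it does not cover. For defective $I=[s,t]$, put
$$\zeta_I=\nu_I(\{x\cap I\})/W(x\cap I),\qquad\hat I=[s,t+1]\setminus x.$$
If $I$ contains $z$ vacant sites, then $z\ge1$, the set $\hat I$ has $z+1$ points, and (4.7) gives
$$|\zeta_I|\le a^4e^{-3az}.\tag{4.13}$$

Two defective intervals are separated if and only if their sets $\hat I$ are disjoint. Indeed, if $[s,t+1]$ and $[s',t'+1]$ meet, both contain the vacant site $(t\wedge t')+1$. Moreover $\hat I$ consists of successive vacant sites, and it determines $I$, since $s-1$ is the vacant site preceding it. So, for each $z$, a given site lies in at most $z+1$ sets $\hat I$ of size $z+1$.

For a finite set $\Lambda$ of vacant sites, let $\Xi(\Lambda)$ be the sum of $\prod\zeta_I$ over all families of defective intervals whose sets $\hat I$ are disjoint and contained in $\Lambda$. Then $\Xi(\varnothing)=1$, and
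$$\pi_J(x)=W(x)\,\Xi(\Lambda)\tag{4.14}$$
as soon as $\Lambda$ contains every $\hat I$. We claim that
$$\Xi(\Lambda)\ge(1-a)\,\Xi(\Lambda\setminus\{v\})>0\quad\text{for all }v\in\Lambda.\tag{4.15}$$
To see this, write
$$\Xi(\Lambda)=\Xi(\Lambda\setminus\{v\})+\sum_{I:\,v\in\hat I\subset\Lambda}\zeta_I\,\Xi(\Lambda\setminus\hat I).$$
By induction on the size of $\Lambda$, and since $(1-a)^{-1}\le e^{2a}$, we have $0<\Xi(\Lambda\setminus\hat I)\le e^{2az}\,\Xi(\Lambda\setminus\{v\})$. By (4.13), the absolute value of the sum is at most $\Xi(\Lambda\setminus\{v\})$ times
$$a^4\sum_{z\ge1}(z+1)e^{-az}\le2a^2\le a.$$
This proves (4.15). Hence $\pi_J$ is a probability measure.

The same argument gives a lower bound which we shall need. Let $I=[s,t]\subset J$ have length $\ell\le N$, and let $y$ be any subset of $I$. Let $x_-\subset J\cap(-\infty,s-2]$ and $x_+\subset J\cap[t+2,\infty)$. Then
$$\pi_J(x_-\cup y\cup x_+)\ge e^{-4a\ell}\,W(y)\,\pi_{<I}(x_-)\,\pi_{>I}(x_+).\tag{4.16}$$
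We may assume that no run of $x_\pm$ is longer than $N$. Apply (4.14) to $x=x_-\cup y\cup x_+$, and remove from $\Lambda$ the vacant sites of $[s,t+1]$. By (4.15) this costs a factor no smaller than $(1-a)^{\ell+1}\ge e^{-4a\ell}$. Since $t+1$ is vacant, the defective intervals which remain are exactly those separated from $I$. The remaining sum therefore factors into the sums belonging to $\pi_{<I}(x_-)$ and $\pi_{>I}(x_+)$, and (4.16) follows.

We next pass to the whole line. Let $F$ depend only on the coordinates in a finite interval $J_0$. If $v$ is at distance at least $N$ from $J_0$, every term with $I\ni v$ in (4.12) integrates $F$ to zero. Hence $\int F\,d\pi_J$ is the same for all $J$ containing the $N$-neighborhood of $J_0$. These values define a stationary sequence $\{\xi_i\}$.

Only families containing $[1,N]$ can cover $[1,N]$, so the probability in (4.4) equals $w(N)$. By (4.10) this is at least $e^{-2\psi(N)}$. Also, the $\nu_I$-mass of the patterns containing a given site of $I$ is $w(\ell)$ if $I$ is a single cell, and zero otherwise. By (4.12) and (4.9), $E\xi_0\le\sum\ell w(\ell)\le\frac12$.

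It remains to prove (4.5). Let $F_1$ depend on finitely many coordinates in $(-\infty,0]$, and $F_2$ on finitely many in $[m,\infty)$. Suppose $EF_1^2=EF_2^2=1$. Take $J$ large and use (4.12) with $v=\lfloor m/2\rfloor$. Under $\pi'$, the functions $F_1$ and $F_2$ are independent.

The term belonging to $I\ni v$ integrates $F_1F_2$ to zero unless the cell containing $v$ reaches $0$ or $m$. In that case the cell is longer than $m/2$, so $q(\ell)>m/8$, where $\ell$ is the length of $I$. By (4.6),
$$\psi(\ell)\ge Q_{\lceil m/8\rceil}.\tag{4.17}$$

Fix such an $I$ and a pattern $y$. Put $y_-=y\cap(-\infty,0]$ and $y_+=y\cap[m,\infty)$. At $x_-\cup y\cup x_+$, the product $F_1F_2$ equals $F_1(x_-\cup y_-)F_2(y_+\cup x_+)$. Apply (4.16) with $y_-$ in place of $y$, multiply by $F_1^2$, and sum over $x_-$ and $x_+$. This gives
$$\int F_1^2(x_-\cup y_-)\,d\pi_{<I}(x_-)\le e^{4a\ell}/W(y_-).$$
The same bound holds for $F_2$, with $y_+$ and $\pi_{>I}$. By (4.8),
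$$\big(W(y_-)W(y_+)\big)^{-1/2}\le\exp\{(1-\theta/2)\psi(\ell)+3a\ell/2\}.$$
There are at most $2^{\psi(\ell)/Q_1}\le e^{\theta\psi(\ell)/8}$ patterns. By the Cauchy–Schwarz inequality and (4.10), the absolute value of the contribution of $I$ is at most
$$w(\ell)\exp\{\theta\psi(\ell)/8+4a\ell+(1-\theta/2)\psi(\ell)+3a\ell/2\}\le e^{-\theta\psi(\ell)/4}.$$

At most $\ell$ intervals of length $\ell$ contain $v$. By (4.9) and (4.17),
$$\Big|EF_1F_2-\int F_1\,d\pi'\int F_2\,d\pi'\Big|\le\eta:=\tfrac12\exp\{-\theta Q_{\lceil m/8\rceil}/8\}.\tag{4.18}$$
Suppose now that $EF_1=EF_2=0$. Replacing either function by the constant 1 in (4.18) shows that $|\int F_i\,d\pi'|\le\eta$ for $i=1,2$. Hence $|EF_1F_2|\le\eta+\eta^2\le2\eta$. Functions of finitely many coordinates are dense in the two $L_2$ spaces, so (4.5) follows. □

**5. A law of the iterated logarithm.** Put $\varphi_n=(2LLn)^{1/2}$. We say that the *compact law* holds if $\{S_n/\varphi_n\}$ is relatively compact in $B(\mathbf S)$ with probability one. For independent variables it follows from (1.2), by Theorem 4.2 of Ossiander (1987). It tolerates slightly more dependence than the central limit theorem does. Let
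$$\Psi(h)=\Phi(h)/LLh,$$
which is a nondecreasing function.

THEOREM 5.1 (Compact law of the iterated logarithm). *Let $R$ be a regular rate.*

(a) *If* (1.2) *and* (2.1) *hold and $u^2\Psi(H_1^B(u))\to0$ as $u\to0$, then the compact law holds.*

(b) *Let $H:(0,\infty)\to[0,\infty)$ be nonincreasing with $\int_0^1H^{1/2}<\infty$, and suppose that $u^2\Psi(H(u))\not\to0$. Then the compact law fails for some stationary sequence satisfying* (2.2) *and some family with $H_\infty^B\le H$.*

PROOF. For (a), apply Proposition 3.1 with $n=2^i$ and $t=2\ln i$, for large $i$. The exceptional probabilities are summable. Since $2^K\le2^{k_0}\vee2n$, Lemma 2.3(iv) shows that the maximum in (3.2) is $o(\varphi_n)$. The first term on the right of (3.2) involves finitely many functions and is controlled by Lemma 2.2. Hence, with probability one,
$$\limsup_{n\to\infty}\varphi_n^{-1}\sup_s\big|S_n(s)-n^{-1/2}T_n(l_{k_0}(s))\big|\le C\sum_{k\ge k_0}\delta_k.$$
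By Lemma 2.2 again, the approximating processes, divided by $\varphi_n$, form an a.s. bounded sequence in a finite-dimensional space. Letting $k_0\to\infty$ shows that $\{S_n/\varphi_n\}$ is a.s. totally bounded.

For (b), proceed as in the proof of Theorem 3.2(b), now with $\inf_i\tau_i^2\Psi(h_i)>0$. Since $\Phi$ grows at most polynomially, $LLn_i\le CLLh_i$. By (3.4), $\liminf_i\max_jS_{n_i}(i,j)/\varphi_{n_i}>0$ a.s. This is impossible for a relatively compact sequence in $c_0(\mathbf S)$. □

COROLLARY 5.1. *Let $R$ be a regular rate. Condition* (1.2) *implies the compact law for every stationary sequence satisfying* (2.2) *if and only if*
$$\sum_{m\le n}1/R(m)=O(LLn).\tag{5.1}$$
*If* (5.1) *fails, there is an example satisfying* (1.2) *and* (2.2) *with $\limsup\|S_n\|/\varphi_n=\infty$ a.s.*

PROOF. We have $\sum_{m\le n}1/R(m)\le D(n)$ and $D(h)\le1+\sum_{m\le h^{1/\gamma}}1/R(m)$. So (5.1) is equivalent to $\Psi(h)=O(h)$. In that case (1.2) implies the entropy hypothesis of Theorem 5.1(a).

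Otherwise choose rapidly increasing $h_i$ with $\Psi(h_i)\ge16^ih_i$. Apply Lemma 3.1 with $n_i=\lceil c\Phi(h_i)\rceil$ and $\tau_i=2^{-i}h_i^{-1/2}$. Then (1.2) holds, and with probability one $\|S_{n_i}\|/\varphi_{n_i}\ge c2^i$ for all large $i$. □

Thus the rate $R(m)=1+m\ln m$ preserves the compact law under (1.2), but not the central limit theorem. A geometric rate preserves neither.

**6. Remarks.** The family in Theorem 3.1(b) has a finite entropy integral in the sup-norm. With the zero function adjoined, it satisfies the Lipschitz condition of Jain and Marcus (1975) with a nonrandom constant. It also satisfies the uniform entropy condition of Pollard (1982) with a constant envelope. So neither of those theorems extends to a $\rho$-mixing rate for which (1.3) fails.

The strong mixing coefficients are at most $\rho(m)/4$, so all the examples apply to strong mixing as well. In particular, the logarithmic factor in the condition of Dedecker, Kroll, Merlevède and Wendler (2026) cannot simply be deleted, even for sup-norm brackets. For such brackets, summable coefficients of absolute regularity make the unweighted integral sufficient, by Doukhan, Massart and Rio (1995). The two notions of mixing therefore behave differently even at geometric rates.

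For regular rates with $\sum1/R(m)=\infty$, Theorem 3.4(b), applied with $g=1-\xi$, shows that the order of $\Phi$ in (3.1) is best possible. Rates of the form $R(m)=m(\ln m)^{1+\delta}$, which just satisfy (1.3), appear in Bryc and Dembo (1996) as a sufficient condition for the large deviation principle under strong mixing.

Theorem 3.1 requires no regularity of the rate. Theorems 3.2 and 5.1 and their corollaries do, and they do not determine the exact entropy condition at slower rates, such as polynomial decay of $\rho$.

## REFERENCES

AARONSON, J., GILAT, D., KEANE, M. and DE VALK, V. (1989). An algebraic construction of a class of one-dependent processes. *Ann. Probab.* **17** 128–143.

ANDREWS, D. W. K. and POLLARD, D. (1994). An introduction to functional central limit theorems for dependent stochastic processes. *Internat. Statist. Rev.* **62** 119–132.

BEN HARIZ, S. (2005). Uniform CLT for empirical process. *Stochastic Process. Appl.* **115** 339–358.

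BILLINGSLEY, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12** 788–792.

BRADLEY, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2** 107–144.

BRYC, W. and DEMBO, A. (1996). Large deviations and strong mixing. *Ann. Inst. H. Poincaré Probab. Statist.* **32** 549–569.

CSÁKI, P. and FISCHER, J. (1963). On the general notion of maximal correlation. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* **8** 27–51.

DEB, N. and MUKHERJEE, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

DOBRUSHIN, R. L. (1996). Estimates of semi-invariants for the Ising model at low temperatures. *Amer. Math. Soc. Transl. Ser. 2* **177** 59–81.

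DOUKHAN, P., MASSART, P. and RIO, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

DUDLEY, R. M. (1978). Central limit theorems for empirical measures. *Ann. Probab.* **6** 899–929.

GORDIN, M. I. (1969). The central limit theorem for stationary processes. *Soviet Math. Dokl.* **10** 1174–1176.

JAIN, N. C. and MARCUS, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *J. Funct. Anal.* **19** 216–231.

MAURER, A. (2003). A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.* **4** Article 15.

MERLEVÈDE, F., PELIGRAD, M. and RIO, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V. IMS Collections* **5** 273–292.

MERLEVÈDE, F., PELIGRAD, M. and RIO, E. (2011). A Bernstein type inequality and moderate deviations for weakly dependent sequences. *Probab. Theory Related Fields* **151** 435–474.

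OSSIANDER, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.* **15** 897–919.

POLLARD, D. (1982). A central limit theorem for empirical processes. *J. Austral. Math. Soc. Ser. A* **33** 235–248.

SHEARER, J. B. (1985). On a problem of Spencer. *Combinatorica* **5** 241–245.

STOUT, W. F. (1970). The Hartman–Wintner law of the iterated logarithm for martingales. *Ann. Math. Statist.* **41** 2158–2160.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
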